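\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{^{\prime}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathcal{G}(\bs\xi)}
\newcommand{\Gc}{\overline{\mathcal{G}}(\bs\xi)}

\title{A short convergence proof for iterative scaling in general log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iterative scaling is a standard way to compute the distribution in a log-affine model that has prescribed mean-value parameters. The paper gives a short proof of its convergence, with or without the overall effect. The design matrix is non-negative with row sums at most one, the starting point is a positive vector in the model, and the prescribed parameters are positive and attained by a non-negative vector. It is observed, by comparing signs, that the distance between two points of the model is at most a constant times the distance between their mean-value parameters. Combined with the classical increase of the likelihood, this makes the iterates a Cauchy sequence, so neither cluster points nor information projections are needed. The same inequality gives an error bound and shows that the limit is the only point in the closure of the model with the prescribed parameters. The limit belongs to the model itself exactly when these parameters are attained by a positive vector. To illustrate, the bound is computed for a model of repeated vaccination.
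\end{abstract}

\section{Introduction}

Log-linear models are fitted by iterative scaling in the analysis of contingency tables \citep{Haberman}, in tomography \citep{Byrne1993}, and in the processing of natural language \citep{DDL}. Given a non-negative design matrix $\A$ and a positive offset $\bs\xi$, the task is to find a vector $\bs\delta$ of the form
$$\log\bs\delta=\A\bs\beta+\log\bs\xi$$
whose mean-value parameters $\A\tr\bs\delta$ take prescribed values. The generalized iterative scaling (GIS) of \citet{DR} was formulated for matrices with equal row sums, which entails the presence of the overall effect. In order to sample from models without this effect, \citet{Klimova} considered a version, IPF($\gamma$, $\bs\xi$), in which the row sums are only required to be at most one. The main theorem of that paper (Theorem 4.2) states that the iterates converge to the unique point of the model with the prescribed mean-value parameters. This paper is concerned with a simpler proof of that theorem.

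A convergence proof for iterative scaling has two parts. The first shows that the mean-value parameters of the iterates approach their targets. It is brief and well known, and no novelty is claimed for it here. The second passes from the mean-value parameters to the iterates themselves. Usually, one proves that the sequence is bounded, extracts a cluster point, shows that the divergence from this point decreases to zero, and then identifies the limit by a further argument \citep[cf.][Section 10]{ByrneLee}.

The idea of the present proof is to replace the whole second part by one inequality. For any two points $\bs u$, $\bs v$ of the model,
\begin{equation}\label{Lip}
\|\bs u-\bs v\|\le C\,\|\A\tr\bs u-\A\tr\bs v\|,
\end{equation}
where $C$ depends on $\A$ only. The reason is that $\bs u-\bs v$ has the same signs as a vector in the column span of $\A$, and only finitely many sign patterns exist. Applied to two iterates, (\ref{Lip}) gives convergence. Applied to two solutions, it gives uniqueness, and applied to an iterate and the limit, a stopping rule. The argument is the same whether the limit lies in the model or on its boundary. The latter case occurs when no positive vector has the prescribed mean-value parameters. The original statement needs a correction there, which is also supplied.

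The paper is organized in the following way. Section \ref{SecNotation} fixes the notation and the assumptions. In Section \ref{SecScaling}, the algorithm and the result are described and related to earlier work. In Section \ref{SecExample}, the constant $C$ is computed for a model from a clinical study, and Section \ref{SecConclusion} concludes. The complete proof, which relies on no earlier result about iterative scaling, is given in the Appendix.

\section{Background and notation}\label{SecNotation}

Consider a table with $I$ cells and a real $I\times J$ matrix $\A=(a_{ij})$ with non-zero columns $A_1,\dots,A_J$, such that
\begin{equation}\label{rows}
a_{ij}\ge 0,\qquad \sum_{j=1}^J a_{ij}\le 1\quad\mbox{for } i=1,\dots,I.
\end{equation}
Any non-negative matrix can be made to satisfy (\ref{rows}) by dividing it by its largest row sum, which leaves the model unchanged. The entries need not be multiples of a common unit, and the columns need not be linearly independent. The model has the overall effect if $\bs 1\in colspan(\A)$; this is not assumed. Logarithms and inequalities apply to vectors componentwise, and $\|\bs x\|=\sum_i|x_i|$.

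Let the rows of $\D$ form a basis of $Ker(\A\tr)$, so that $Ker(\D)=colspan(\A)$. For $\bs\xi\in\mathbb{R}^I_{>0}$, the log-affine model with offset $\bs\xi$ can be written in the primal or in the dual form:
\begin{align*}
\G&=\{\bs\delta\in\mathbb{R}^I_{>0}:\ \log\bs\delta-\log\bs\xi\in colspan(\A)\}\\
&=\{\bs\delta\in\mathbb{R}^I_{>0}:\ \D\log\bs\delta=\D\log\bs\xi\}.
\end{align*}
Its closure in $\mathbb{R}^I_{\ge0}$ is denoted by $\Gc$. No normalization is imposed on $\bs\delta$. The components of $\A\tr\bs\delta$ are called the mean-value parameters, and those of $\D\log\bs\delta$ the canonical parameters.

The choice $\bs\xi=\bs 1$ gives the general log-linear model. If its maximum likelihood estimate (MLE) $\hat{\bs\delta}>\bs 0$ exists for the observed frequencies $\bs y$, it satisfies
\begin{equation}\label{MLE}
\A\tr\hat{\bs\delta}=\A\tr\bs q,\qquad \D\log\hat{\bs\delta}=\bs 0.
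\end{equation}
Here $\bs q=\bs y$ under Poisson sampling, and $\bs q=\bs y/N$ under multinomial sampling of size $N$ from a model with the overall effect \citep{Birch,Haberman}.

\begin{example}\label{ExVaccine}
A treatment is repeated until it succeeds, at most three times. \citet{Klimova} describes the four possible courses by the model $\bs\delta=(\theta_0^3,\,\theta_0^2\theta_1,\,\theta_0\theta_1,\,\theta_1)\tr$. Its design matrix $\B$ is given by
$$\B\tr=\left(\begin{array}{cccc}3&2&1&0\\0&1&1&1\end{array}\right),$$
and $\A=\B/3$ satisfies (\ref{rows}). The row sums of $\A$ are $1,1,2/3,1/3$, and the overall effect is absent. \qed
\end{example}

\section{Iterative scaling for fitting a log-affine model}\label{SecScaling}

The literature on the convergence of iterative scaling is extensive, and three points are relevant for the present proof.

The first point is that the convergence itself is known. For equal row sums it was proved by \citet{DR}, by \citet{Csiszar} using information projections, and by \citet{Byrne1993} using alternating minimization. Unequal row sums were allowed by \citet{Byrne1998} and \citet{CurranClark}, and, for closely related parallel updates, by \citet{CSS}. The update considered below was also derived as a majorization-minimization step by \citet[Section 3.1]{SheTang} and analyzed as mirror descent by \citet{Raus}. The increase of the likelihood, inequality (\ref{ascent}) in the Appendix, goes back to \citet{DR}. For row sums at most one, it is equivalent to the inequality for the Bregman divergence in \citet[Lemma 4.1]{Klimova}.

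The second point concerns the passage to the limit. The shortest complete arguments appear to be those that use a cluster point. It is then handled either by a second monotonicity property of the divergence, as in \citet{ByrneLee}, or by a duality theorem for the closure of the model, as in \citet{DDL} and \citet{CSS}. Since the cluster point may have zero components, the divergence has to be controlled on the boundary. In \citet{Klimova}, the convergence of the iterates is inferred from that of their mean-value parameters without further argument. Inequality (\ref{Lip}) justifies precisely this inference, and makes the cluster point unnecessary.

The third point is that (\ref{Lip}) has close relatives outside iterative scaling. The comparison of the signs of $\bs u-\bs v$ and $\log\bs u-\log\bs v$ is a familiar way to prove uniqueness in the Birch theorem, see \citet{Mueller} and references therein. Moreover, $\bs u-\bs v=\mathbf{W}\A\bs\beta$ for some $\bs\beta$ and a positive diagonal matrix $\mathbf{W}$. Thus (\ref{Lip}) is, in substance, an instance of the uniform boundedness of weighted projections \citep{Stewart,Todd,OLeary}, a subject in which sign patterns are a standard tool as well. The stability of maximum entropy distributions under a change of the mean-value parameters was also studied by \citet{SV}. The contribution here is the use of (\ref{Lip}), with a direct proof of a few lines, to establish the convergence of iterative scaling. This use appears to be new.

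The algorithm, in the form given by \citet{Klimova}, is recalled next.

\begin{center}\textbf{Algorithm IPF($\gamma$, $\bs\xi$):}\end{center}
\begin{itemize}
\item[] \textit{Input:} $\A$ satisfying (\ref{rows}); $\bs q\in\mathbb{R}^I_{\ge0}$ with $\A\tr\bs q>\bs 0$; $\gamma>0$; $\bs\xi\in\mathbb{R}^I_{>0}$.
\item \textit{Initialize:} take any $\bs\delta^{(0)}\in\G$.
\item \textit{Iterate for} $n\ge0$:
\begin{equation}\label{update}
\delta_i^{(n+1)}=\delta_i^{(n)}\prod_{j=1}^J\left[\frac{\gamma A_j\tr\bs q}{A_j\tr\bs\delta^{(n)}}\right]^{a_{ij}},\qquad i=1,\dots,I.
\end{equation}
\end{itemize}

Because the columns of $\A$ are non-zero, all iterates are well defined and positive. The system they are meant to solve is
$$(i)\ \ \A\tr\bs\delta=\gamma\A\tr\bs q,\qquad (ii)\ \ \D\log\bs\delta=\D\log\bs\xi.$$
Theorem \ref{ThMain} in the Appendix shows that, for every input, the sequence (\ref{update}) converges to the only point of $\Gc$ satisfying $(i)$. If $(i)$ has a positive solution, for instance if $\bs q>\bs 0$, the limit is the unique solution of $(i)$ and $(ii)$. This is the assertion of \citet{Klimova}, where the proviso is not stated. The next example shows that it cannot be omitted.

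\begin{example}\label{ExBoundary}
Take $\gamma=1$, $\bs\xi=\bs 1$, $\bs q=(1,0,0)\tr$, and
$$\A\tr=\frac12\left(\begin{array}{ccc}1&1&2\\1&0&0\end{array}\right),\qquad \D=(0,\ 2,\ -1).$$
Then $\A\tr\bs q>\bs 0$, and $(i)$ reads $\delta_1+\delta_2+2\delta_3=1$, $\delta_1=1$. Its only non-negative solution is $(1,0,0)\tr$, at which $(ii)$ is undefined. This point does belong to the closure of the model, being the limit of $(1,t,t^2)\tr$ as $t\downarrow0$. \qed
\end{example}

Thus the theorem gives the original conclusion whenever the system has a solution, and identifies the limit in the remaining cases as well.

\medskip
\noindent\textit{Remark}: The vectors $\bs\xi$ and $\bs\delta^{(0)}$ are taken to be positive because their logarithms are used. If the iteration is started with zeros in some cells, these zeros persist, so $(i)$ can hold in the limit only if it has a non-negative solution vanishing in those cells. In that case, the theorem applies after the cells are deleted, with this solution in place of $\gamma\bs q$ and the starting vector in place of $\bs\xi$.

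\section{An example of the error bound}\label{SecExample}

The proof of (\ref{Lip}) is constructive. For each sign pattern occurring in the column span, one picks a $\bs\beta$ that produces this pattern with all non-zero entries at least $1$ in absolute value. Then $C$ is the largest absolute value of a component of the chosen vectors.

For the matrix $\B$ of Example \ref{ExVaccine}, the four lines $(\B\bs\beta)_i=0$ divide the plane, apart from the origin, into eight rays and eight sectors. Each of them contains one of the following vectors or its negative:
$$
\begin{array}{c|c||c|c}
\bs\beta\tr&(\B\bs\beta)\tr&\bs\beta\tr&(\B\bs\beta)\tr\\ \hline
(1,0)&(3,2,1,0)&(-1,2)&(-3,0,1,2)\\
(1,1)&(3,3,2,1)&(-2,3)&(-6,-1,1,3)\\
(0,1)&(0,1,1,1)&(-1,1)&(-3,-1,0,1)\\
(-1,3)&(-3,1,2,3)&(-2,1)&(-6,-3,-1,1)
\end{array}
$$
Therefore, (\ref{Lip}) holds for $\B$ with $C=3$.

The vaccination data analyzed by \citet{Klimova} are $\bs y=(80,12,44,64)\tr$. For $\bs q=\bs y/200$, one has $\B\tr\bs q=(1.54,\,0.6)\tr$, and every iterate $\bs\delta$ of IPF($\gamma$, $\bs\xi$) is related to the limit $\bs\delta^*$ by
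$$\|\bs\delta-\bs\delta^*\|\le 3\,|3\delta_1+2\delta_2+\delta_3-1.54\gamma|+3\,|\delta_2+\delta_3+\delta_4-0.6\gamma|.$$
The right-hand side is available during the computation. The constant does not depend on $\bs\xi$, so the same stopping rule serves the log-linear null model and all of its log-affine alternatives in a power analysis.

\section{Conclusion}\label{SecConclusion}

The mean-value parameters are known to determine a point of a log-affine model uniquely. An elementary comparison of signs shows that they do so in a Lipschitz way, up to the boundary. For the iteration (\ref{update}), with a non-negative design matrix whose row sums are at most one, this reduces the convergence theorem to the classical increase of the likelihood. Uniqueness and an error bound follow from the same inequality. The constant obtained is not claimed to be optimal, and its computation may be expensive for large tables. The choice of $\gamma$ that normalizes the limit to a probability distribution is a separate step and was not considered.

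\begin{thebibliography}{99}

\bibitem[Birch(1963)]{Birch}
Birch, M.~W. (1963). Maximum likelihood in three-way contingency tables. \textit{Journal of the Royal Statistical Society, Series B}, 25, 220--233.

\bibitem[Byrne(1993)]{Byrne1993}
Byrne, C.~L. (1993). Iterative image reconstruction algorithms based on cross-entropy minimization. \textit{IEEE Transactions on Image Processing}, 2, 96--103.

\bibitem[Byrne(1998)]{Byrne1998}
Byrne, C.~L. (1998). Accelerating the EMML algorithm and related iterative algorithms by rescaled block-iterative methods. \textit{IEEE Transactions on Image Processing}, 7, 100--109.

\bibitem[Byrne and Lee(2015)]{ByrneLee}
Byrne, C.~L., \& Lee, J.~S. (2015). Alternating minimization, proximal minimization and optimization transfer are equivalent. arXiv:1512.03034.

\bibitem[Collins et~al.(2002)]{CSS}
Collins, M., Schapire, R.~E., \& Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. \textit{Machine Learning}, 48, 253--285.

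\bibitem[Csisz\'ar(1989)]{Csiszar}
Csisz\'ar, I. (1989). A geometric interpretation of Darroch and Ratcliff's generalized iterative scaling. \textit{Annals of Statistics}, 17, 1409--1413.

\bibitem[Curran and Clark(2003)]{CurranClark}
Curran, J.~R., \& Clark, S. (2003). Investigating GIS and smoothing for maximum entropy taggers. In \textit{Proceedings of the 10th Conference of the European Chapter of the Association for Computational Linguistics}, 91--98.

\bibitem[Darroch and Ratcliff(1972)]{DR}
Darroch, J.~N., \& Ratcliff, D. (1972). Generalized iterative scaling for log-linear models. \textit{Annals of Mathematical Statistics}, 43, 1470--1480.

\bibitem[Della~Pietra et~al.(1997)]{DDL}
Della Pietra, S., Della Pietra, V., \& Lafferty, J. (1997). Inducing features of random fields. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 19, 380--393.

\bibitem[Haberman(1974)]{Haberman}
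Haberman, S.~J. (1974). \textit{The analysis of frequency data}. University of Chicago Press.

\bibitem[Klimova(2023)]{Klimova}
Klimova, A. (2023). A geometric power analysis for general log-linear models. arXiv:2310.10271.

\bibitem[M\"uller et~al.(2016)]{Mueller}
M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., \& Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \textit{Foundations of Computational Mathematics}, 16, 69--97.

\bibitem[O'Leary(1990)]{OLeary}
O'Leary, D.~P. (1990). On bounds for scaled projections and pseudoinverses. \textit{Linear Algebra and its Applications}, 132, 115--117.

\bibitem[Raus et~al.(2024)]{Raus}
Raus, M., Elshiaty, Y., \& Petra, S. (2024). Accelerated Bregman divergence optimization with SMART: an information geometric point of view. arXiv:2401.05196.

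\bibitem[She and Tang(2019)]{SheTang}
She, Y., \& Tang, S. (2019). Iterative proportional scaling revisited: a modern optimization perspective. \textit{Journal of Computational and Graphical Statistics}, 28, 48--60.

\bibitem[Stewart(1989)]{Stewart}
Stewart, G.~W. (1989). On scaled projections and pseudoinverses. \textit{Linear Algebra and its Applications}, 112, 189--193.

\bibitem[Straszak and Vishnoi(2017)]{SV}
Straszak, D., \& Vishnoi, N.~K. (2017). Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036.

\bibitem[Todd(1990)]{Todd}
Todd, M.~J. (1990). A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \textit{Operations Research}, 38, 1006--1018.

\end{thebibliography}

\clearpage

\section*{Appendix: Proof of convergence of IPF($\gamma$, $\bs\xi$)}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

\begin{lemma}\label{LemmaSign}
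For every real matrix $\A$, there is a constant $C$ such that, for all $\bs\xi>\bs 0$ and all $\bs u,\bs v\in\Gc$,
$$\|\bs u-\bs v\|\le C\,\|\A\tr\bs u-\A\tr\bs v\|.$$
\end{lemma}

\begin{proof}
The vectors in $colspan(\A)$ have finitely many sign patterns $s\in\{-,0,+\}^I$. For each of them, fix a vector $\A\bs\beta_s$ with this pattern, scaled so that its non-zero components are at least $1$ in absolute value. Let $C$ be the largest absolute value of a component of any $\bs\beta_s$.

If $\bs u,\bs v\in\G$, then $\log\bs u-\log\bs v\in colspan(\A)$. Since the logarithm is strictly increasing, $\bs u-\bs v$ has the same sign pattern $s$ as this vector. Hence,
$$\|\bs u-\bs v\|\le(\A\bs\beta_s)\tr(\bs u-\bs v)=\bs\beta_s\tr(\A\tr\bs u-\A\tr\bs v)\le C\,\|\A\tr\bs u-\A\tr\bs v\|.$$
By continuity, the inequality extends to $\Gc$.
\end{proof}

\begin{theorem}\label{ThMain}
Let $\A$ satisfy (\ref{rows}), $\bs q\ge\bs 0$, $\A\tr\bs q>\bs 0$, $\gamma>0$, $\bs\xi>\bs 0$, and $\bs\delta^{(0)}\in\G$. Consider the system
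$$(i)\ \ \A\tr\bs\delta=\gamma\A\tr\bs q,\qquad (ii)\ \ \D\log\bs\delta=\D\log\bs\xi.$$
\begin{itemize}
\item[(a)] The sequence (\ref{update}) converges. Its limit $\bs\delta^*$ is the only point of $\Gc$ satisfying $(i)$, and, with $C$ from Lemma \ref{LemmaSign},
$$\|\bs\delta^{(n)}-\bs\delta^*\|\le C\,\|\A\tr\bs\delta^{(n)}-\gamma\A\tr\bs q\|\quad\mbox{for all } n\ge0.$$
\item[(b)] If $(i)$ has a positive solution, in particular if $\bs q>\bs 0$, then $\bs\delta^*>\bs 0$, and $\bs\delta^*$ is the unique solution of $(i)$ and $(ii)$. Otherwise, no point of $\G$ satisfies $(i)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Set $\bs b=\gamma\A\tr\bs q$. Take a solution $\bs z\ge\bs 0$ of $(i)$, positive if there is one and equal to $\gamma\bs q$ otherwise. The Poisson log-likelihood
$$L(\bs\delta)=\sum_{i=1}^I(z_i\log\delta_i-\delta_i),\qquad\bs\delta>\bs 0,$$
is bounded above, because each of its terms is.

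Fix $n$ and write $m_j=A_j\tr\bs\delta^{(n)}$ and $r_j=b_j/m_j$. By (\ref{update}),
$$\log\bs\delta^{(n+1)}-\log\bs\delta^{(n)}=\A\log\bs r.$$
Thus all iterates belong to $\G$, and the sum $\sum_i z_i\log\delta_i$ changes in this step by $\bs z\tr\A\log\bs r=\sum_j b_j\log r_j$. The inequality between the geometric and arithmetic means of $r_1,\dots,r_J,1$, with weights $a_{i1},\dots,a_{iJ},1-\sum_ja_{ij}$, gives $\prod_jr_j^{a_{ij}}-1\le\sum_ja_{ij}(r_j-1)$. After multiplying by $\delta_i^{(n)}$ and summing over $i$,
$$\sum_{i=1}^I(\delta_i^{(n+1)}-\delta_i^{(n)})\le\sum_{j=1}^Jm_j(r_j-1)=\sum_{j=1}^J(b_j-m_j).$$
Therefore, with $\varphi(t)=t-1-\log t\ge0$,
\begin{equation}\label{ascent}
L(\bs\delta^{(n+1)})-L(\bs\delta^{(n)})\ge\sum_{j=1}^Jb_j\,\varphi\bigl(A_j\tr\bs\delta^{(n)}/b_j\bigr).
\end{equation}
So $L(\bs\delta^{(n)})$ is non-decreasing and bounded, and the right-hand side of (\ref{ascent}) tends to zero. As $\varphi$ strictly decreases on $(0,1]$ and strictly increases on $[1,\infty)$, with $\varphi(1)=0$, it follows that $\A\tr\bs\delta^{(n)}\to\bs b$.

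By Lemma \ref{LemmaSign}, $\bs\delta^{(n)}$ is now a Cauchy sequence. Its limit lies in $\Gc$ and satisfies $(i)$. The uniqueness and the error bound are the same lemma with $\bs v=\bs\delta^*$.

\medskip
(b) Suppose $\bs z>\bs 0$. If a component of $\bs\delta^*$ were zero, then $L(\bs\delta^{(n)})$ would tend to $-\infty$, contrary to (\ref{ascent}). Hence $\bs\delta^*>\bs 0$, and $(ii)$ holds by continuity. Any solution of $(i)$ and $(ii)$ lies in $\G$, and so equals $\bs\delta^*$ by (a). The last assertion holds because the points of $\G$ are positive.
\end{proof}

\begin{corollary}
Let $\A$ have non-zero columns and satisfy (\ref{rows}). Suppose that either $\bs y$ is a Poisson sample and $\bs q=\bs y$, or $\bs y$ is a multinomial sample of size $N$, $\bs 1\in colspan(\A)$, and $\bs q=\bs y/N$. If the MLE under the log-linear model exists, then the sequence (\ref{update}) with $\gamma=1$ and $\bs\delta^{(0)}=\bs\xi=\bs 1$ converges to it.
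\end{corollary}

\begin{proof}
By (\ref{MLE}), the MLE is a positive solution of $(i)$ and $(ii)$. In particular, $\A\tr\bs q>\bs 0$, and Theorem \ref{ThMain}(b) applies.
\end{proof}

\end{document}
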